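\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Gal}{\mathrm{Gal}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\LARGE \bf How Many Bilinear Constraints Are Needed For\\
MDPs With Additive And Multiplicative Utilities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-horizon constrained Markov decision process (CMDP) with additive and multiplicative utilities can be optimized over Markovian randomized policies by a bilinear program. We determine how small such a program can be, when both problems have rational data and their values must agree exactly. Fix at least two states, two actions and one constraint. With $q$ bilinear constraints, where $q$ lies between a constant and the horizon $T$, the least worst-case size is $q\,2^{\Theta(T/q)}$ up to a constant factor. The lower bound is unconditional, and it also holds for adaptive sequences of programs that may use radicals. It comes from a two-state CMDP whose value has degree $2^{\lfloor T/2\rfloor}-1$ and full symmetric Galois group. For $K$ constraints and any numbers of states and actions, we give a program of polynomial size with $3KT+1$ bilinear constraints. The order $KT$ is necessary at polynomial size when $K$ and $T$ are polynomially related.
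\end{abstract}

\section{INTRODUCTION}

This paper concerns constrained Markov decision processes (CMDPs) in which the objective and each of $K$ constraints add an expected sum of stage-wise terms to an expected product. Reference \cite{UBKH} introduced this class and reduced it to a bilinear program (BLP). For $m$ states, $n$ actions and horizon $T$, that BLP has on the order of $2^KmnT$ variables and bilinear constraints. Earlier work \cite{KKH,Approx} gave linear programs (LPs) of size exponential in $T$, on a state that records the accumulated cost. A policy that observes this record need not be Markovian in the original model. A fixed-point method for Markovian policies appears in \cite{SK}.

We ask how far the BLP can be reduced, in its size and in its number of bilinear constraints. The second count matters because systems with a fixed number of quadratic equations can be solved in polynomial time \cite{Barvinok,GP}.

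For fixed $m,n\ge2$ and $K\ge1$ we find the whole trade-off for exact programs with rational coefficients. The size of the BLP in \cite{UBKH} is optimal up to a constant factor, and every program of linear size needs $\Omega(T)$ bilinear constraints in the worst case. At polynomial size, $\Theta(T/\log T)$ bilinear constraints are necessary and sufficient. A bounded number of them requires exponential size. When $m$, $n$ and $K$ vary, we reduce the count from order $2^KmnT$ to $3KT+1$, and prove a matching lower bound for polynomially related $K$ and $T$.

Our lower bounds compare algebraic degrees, in the spirit of Strassen's degree bound \cite{Strassen}. The degree of a generic quadratically constrained program is due to Nie and Ranestad \cite{NR}. We extend their bound to degenerate programs by a deformation, as in \cite{NR,JPT}. Galois groups were used to rule out exact algorithms by Bajaj \cite{Bajaj} and by Bannister et al.\ \cite{BDEG}, whose root computation trees are the model for our exact schemes. In sequential decision problems, exponential degrees are known for stochastic games with many states \cite{HKLMT}, and degree bounds are known for partially observable MDPs \cite{MM}. Zhong and Ye \cite{ZY} use an irrational value to exclude rational LPs for state-rectangular robust MDPs. We know of no earlier lower bound on nonlinear formulations of the present CMDP.

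\subsection*{Survival Under a Budget}
The epidemic application in \cite{UBKH} weighs a survival probability, which is multiplicative, against an additive lock-down cost. Our main example has the same form, with simpler dynamics. It maximizes a survival probability subject to one expected budget, and its states are independent coin tosses. The lower bound therefore holds already for a risk-sensitive objective with one additive constraint, the cost structure studied in \cite{KKH}.

\section{Model and Problem Statement}

Let $\mathcal X$ be a set of $m$ states, $\mathcal A$ a set of $n$ actions, $Q(x'|x,a)$ a transition law and $s$ an initial state. A Markovian randomized policy $\pi=\{d_t\}_{t<T}\in\Pi_{\rm MR}$ takes action $a$ in state $x$ at epoch $t$ with probability $d_t(a|x)$. For $0\le i\le K$, let
\begin{align*}
w_i^\pi=\E^\pi_s\Big[&\sum_{t<T}r_{t,i}(X_t,A_t,X_{t+1})\\
&+\alpha_i\prod_{t<T}f_{t,i}(X_t,A_t,X_{t+1})\Big],
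\end{align*}
where $f_{t,i}\ge0$. Positive constants can be moved between $f_{t,i}$ and $\alpha_i$, so we may assume $f_{t,i}\le1$ when convenient. The problem of \cite{UBKH} is
\begin{equation}\tag{$P$}\label{P}
\min_{\pi\in\Pi_{\rm MR}}w_0^\pi\quad\text{subject to}\quad w_i^\pi\le b_i,\ \ 1\le i\le K.
\end{equation}
We consider feasible instances, for which compactness gives a minimizer. An instance is \emph{rational} if all of $Q,r,f,\alpha,b$ are rational.

\subsection{Programs and Exact Schemes}

\begin{defn}
A \emph{program} over a field $F\subseteq\R$ minimizes a linear function of $N$ real variables, subject to finitely many linear constraints and $q$ quadratic constraints. Constraints are equalities or non-strict inequalities, all coefficients lie in $F$, and the minimum is attained. The \emph{size} is the number of variables plus the number of constraints. The program is \emph{rational} if $F=\Q$.
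\end{defn}

Duplicating each variable and equating the two copies makes every quadratic constraint bilinear in two groups of variables, as in \cite{UBKH}. This at most triples the size and leaves $q$ unchanged. We therefore count quadratic constraints. Our lower bounds remain valid if some variables are required to be integers.

Some restriction on coefficients is needed, since otherwise the value of \eqref{P} could itself be a coefficient. Rationality holds whenever the coefficients are obtained from rational data by arithmetic. The next definition allows much more.

\begin{defn}
An \emph{exact scheme} is a finite sequence of reals $v_1,v_2,\dots$ in which each $v_j$ is either the value of a program over $\Q(v_1,\dots,v_{j-1})$ or a real radical of an element of that field. The scheme \emph{computes} every element of the field generated by the sequence.
\end{defn}

A scheme may use arbitrarily many programs, each built from earlier answers. It may also use the lexicographically least point of a bounded optimal set, whose coordinates are values of programs with the same $N$ and $q$. Finite decomposition and branch-and-bound methods built from these operations are thus covered.

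\section{A Two-State CMDP and Main Results}

\subsection{The Two-State CMDP}\label{sec:ex}

Let $\mathcal X=\mathcal A=\{0,1\}$, $s=1$ and $Q\equiv1/2$. Put $B=\lfloor T/2\rfloor$. If $T$ is odd, the last epoch has cost $0$ and factor $1$. For a parameter $\rho>1$ and $t<2B$, define
\begin{equation}\label{xi}
\xi_t=1+\frac{(\rho-1)X_tA_t}{\Pr(X_t=1)},\qquad y_t=\E^\pi_s[\xi_t].
\end{equation}
Then $y_t=1+(\rho-1)d_t(1|1)$ ranges freely over $[1,\rho]$. Under a Markovian policy the pairs $(X_t,A_t)$ are independent.

Take $\rho=4$ and distinct $c_1,\dots,c_B\in(0,1)$. The objective has $r_{t,0}=0$, $\alpha_0=-1$ and, for $1\le j\le B$,
\[
f_{2j-2,0}=\xi_{2j-2}+2c_j(1-X_{2j-1}),\quad f_{2j-1,0}=\xi_{2j-1}.
\]
The single constraint has $r_{t,1}=\xi_t/2$, $\alpha_1=0$ and budget $b$. Since $\xi_t=1$ when $X_t=0$, the two displayed factors have product $\xi_{2j-2}\xi_{2j-1}+2c_j(1-X_{2j-1})$. These products are independent for different $j$. Hence, up to the sign of the value, \eqref{P} is
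\begin{equation}\label{ex}
\max_{y\in[1,4]^{2B}}\ \prod_{j=1}^B(y_{2j-2}y_{2j-1}+c_j)\quad\text{s.t.}\quad\tfrac12\sum_ty_t\le b.
\end{equation}

\subsection{Main Results}

The first result is the lower bound. Here $\Sym_D$ and $\Alt_D$ are the symmetric and alternating groups on $D$ letters.

\begin{thm}\label{thm:lower}
Let $T\ge6$ and $D=2^{\lfloor T/2\rfloor}-1$. There are rational $c_1,\dots,c_B,b$ for which the CMDP above is strictly feasible and the minimal polynomial of its value has degree $D$ and Galois group $\Sym_D$.

Every exact scheme that computes this value contains a program with at least one quadratic constraint and $N\ge T/4$ variables. If this program has at most $q$ quadratic constraints, where $1\le q\le T$, then
\begin{equation}\label{lb}
N\ge\frac q{28}\,2^{T/(3q)}.
\end{equation}
\end{thm}

In particular, no rational LP or mixed-integer LP of any size has this value. The second result shows that \eqref{lb} has the right form.

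\begin{thm}\label{thm:upper}
For all $m,n,K$ there is a constant $C\ge6$ with the following property. For every feasible rational instance of \eqref{P} and every integer $q$ with $C\le q\le T$, one can construct a rational program with the same value, at most $q$ quadratic constraints, and size at most $q\,2^{CT/q}$.
\end{thm}

Let $S(T,q)$ be the least size that suffices, with at most $q$ quadratic constraints, for all feasible rational instances with given $m,n,K,T$. The example can be padded with unreachable states, repeated actions and void constraints. This gives the trade-off.

\begin{cor}
For fixed $m,n\ge2$, $K\ge1$, and $C\le q\le T$,
\[
\frac q{28}\,2^{T/(3q)}\ \le\ S(T,q)\ \le\ q\,2^{CT/q}.
\]
\end{cor}

The last result lets all the parameters vary.

\begin{thm}\label{thm:many}
(a) For every feasible rational instance of \eqref{P}, one can construct a rational program with the same value, $3KT+1$ quadratic constraints and size $O(mnT(K+2)^2)$. Each of its optimal solutions contains an optimal policy.

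(b) Let $K,T\ge16$ and $\kappa=\min\{K,T\}$. There is a feasible rational instance with two actions, at most $K$ states and polynomial bit length, whose value has degree at least $\kappa^{KT/50}$. Every rational program of size $S$ with this value has
\[
q\ge\frac{KT\log\kappa}{50\log(6S)}.
\]
\end{thm}

If $K$ and $T$ are polynomially related and $S$ is polynomial in them, then (b) gives $q=\Omega(KT)$, which matches (a).

Theorem \ref{thm:lower} selects $b$ by Hilbert's irreducibility theorem, and we do not bound its bit length. For a single rational program, Proposition \ref{prop:explicit} in the Appendix gives the same bounds on $N$ and $q$ with explicit data of polynomial length.

\section{Smaller Programs}

Both constructions rely on the fact that a scalar can multiply a vector of any length at the cost of three quadratic constraints.

\begin{lemma}\label{lem:three}
Let $\theta\in\R$ and $y,y'\in\R^\nu$. Then $y'=\theta y$ if and only if there are reals $\lambda,\lambda'$ with
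\[
\lambda=\|y\|^2,\quad\lambda'=2\langle y,y'\rangle-\theta\lambda,\quad\|y'\|^2=\theta\lambda'.
\]
\end{lemma}
\textbf{Proof:} Given the first two equations, the third reads $\|y'-\theta y\|^2=0$. \eop

We also use \emph{selectors}. These are variables $\sigma\in[0,1]$, all forced into $\{0,1\}$ by the single constraint $\sum\sigma(1-\sigma)=0$.

Scale the factors into $[0,1]$. Let $\mu_t(x)\in[0,1]^{K+2}$ have the entries $\Pr(X_t=x)$ and $\E^\pi_s[1_{\{X_t=x\}}\prod_{\tau<t}f_{\tau,i}]$, $0\le i\le K$. The latter are the forward factors of \cite{SK}. For a Markovian policy,
\begin{align}
u_t(x,a)&=d_t(a|x)\,\mu_t(x),\label{bil}\\
\mu_{t+1}(x')&=\sum_{x,a}Q(x'|x,a)\,F_t(x,a,x')\,u_t(x,a),\label{flow}
\end{align}
where \eqref{bil} defines $u_t$ and $F_t=\mathrm{diag}(1,f_{t,0},\dots,f_{t,K})$. The vectors $\mu_0(x)$ are known, and each $w_i^\pi$ is linear in the $u_t$ and $\mu_T$. Only \eqref{bil} is nonlinear.

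\subsection{The Program for Theorem \ref{thm:many}(a)}\label{sec:slots}

The variables $d_t,\mu_t,u_t$ range over unit boxes. Keep the objective, the $K$ constraints, the initial condition and \eqref{flow}. Add
\begin{equation}\label{sums}
\sum_ad_t(a|x)=1,\qquad\sum_au_t(x,a)=\mu_t(x).
\end{equation}
For each $t$ and $1\le k\le K$, introduce $\theta_{t,k}\in[0,1]$ and $y_{t,k},y'_{t,k}\in[0,1]^{K+2}$. Impose $y'_{t,k}=\theta_{t,k}y_{t,k}$ by Lemma \ref{lem:three}. Selectors summing to one assign each triple $(t,x,a)$ to one of the following modes.

\noindent$\bullet$ Mode $0$ requires $d_t(a|x)=0$ and $u_t(x,a)=0$.

\noindent$\bullet$ Mode $k$, for $1\le k\le K$, requires $d_t(a|x)=\theta_{t,k}$, $\mu_t(x)=y_{t,k}$ and $u_t(x,a)=y'_{t,k}$.

\noindent$\bullet$ The free mode requires nothing. Exactly one action is free for each $(t,x)$.

An equality $p=p'$ in a mode with selector $\sigma$ is imposed by the linear constraints $|p-p'|\le1-\sigma$. There are $3KT+1$ quadratic constraints, and the size is $O(mnT(K+2)^2)$.

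\subsection{The Program for Theorem \ref{thm:upper}}\label{sec:blocks}

Here $m,n,K$ are fixed, and implied constants depend on them. Let $\phi_t$ consist of all the $\mu_t(x)$ and the $K+1$ expected additive costs accumulated before $t$. Its dimension is $\delta=m(K+2)+K+1$. The vector $\phi_{t+1}$ is a polynomial of degree at most two in $(\phi_t,d_t)$, and $w_i^\pi$ is linear in $\phi_T$. For all policies, every $\phi_t$ lies in a fixed box $\mathcal B$ determined by the data.

Split the epochs into $J$ consecutive blocks of length at most $L=\lceil T/J\rceil$. Let $\mathcal R_j\subseteq\R^{2\delta}$ be the set of pairs $(\phi,\phi')$ such that some decision rules for block $j$ carry $\phi$ to $\phi'$. To describe it, write each action probability as a square, and treat the intermediate vectors $\phi_t$ as unknowns. Summing the squares of all the resulting equations expresses $\mathcal R_j$ by one equation of degree at most six, with $O(L)$ existentially quantified variables.

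We apply quantifier elimination \cite[Thm.~1.2]{Renegar}. An existential formula with $k$ quantified variables, $\ell$ free variables and at most $s'$ rational polynomials of degree at most $d'$, where $s',d'\ge2$, can be converted to a disjunction of conjunctions of sign conditions on rational polynomials. The number of conditions and their degrees are at most $(s'd')^{O(k\ell)}$. For $\mathcal R_j$ both are therefore at most some $\Gamma=2^{O(L)}$. We may take every condition to be $p\ge0$ or $p>0$, after splitting equalities and replacing $p\ne0$ by $p^2>0$.

The program has one vector $\phi$ for each block boundary. It has the known $\phi_0$, and the objective and constraints of \eqref{P} as functions of $\phi_T$. For block $j$, let $y\in\R^{2\delta}$ be its pair of boundary vectors. Introduce variables $Y_\gamma$ for $\gamma\in\{0,\dots,\Gamma\}^{2\delta}$, with $Y_0=1$. For each coordinate $k$, with unit vector $e_k$, impose
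\[
(Y_{\gamma+e_k})_{\gamma_k<\Gamma}=y_k\,(Y_\gamma)_{\gamma_k<\Gamma}
\]
by Lemma \ref{lem:three}. These $6\delta$ quadratic constraints force $Y_\gamma=y^\gamma$, so each $p(y)$ becomes linear in $Y$.

Give each conjunction of block $j$ a selector $\sigma$, and let these selectors sum to one. Replace the conditions $p\ge0$ and $p>0$ of a conjunction by
\[
p\ge-\Omega_0(1-\sigma)\quad\text{and}\quad p\ge\epsilon-\Omega_0(1-\sigma),
\]
respectively. Here $\Omega_0$ is a rational bound on $1+|p|$ over $\mathcal B^2$. The variable $\epsilon\in[0,1]$ is shared by all blocks and is made positive by a constraint $\epsilon\epsilon'=1$. There are $6\delta J+2$ quadratic constraints, and the size is $J\,2^{O(L)}$.

\subsection*{Complexity comparison}
Table \ref{tab} lists the resulting programs. Its last two rows assume fixed $m,n,K$.

\begin{table}[h]
\centering
\caption{Size and Number of Quadratic Constraints}\label{tab}
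\begin{tabular}{|c|c|c|}\hline
\textbf{Program}&\textbf{Size}&\textbf{Quadratic constraints}\\\hline
BLP of \cite{UBKH}&$\Theta(2^KmnT)$&$(2^{K+1}-1)mnT$\\\hline
Theorem \ref{thm:many}(a)&$O(mnT(K+2)^2)$&$3KT+1$\\\hline
Theorem \ref{thm:upper}&$T^{O(1)}$&$O(T/\log T)$\\\hline
Theorem \ref{thm:upper}&$2^{O(T)}$&$O(1)$\\\hline
\end{tabular}
\end{table}

\section{Proof of Theorems}

The lower bounds use two propositions, which are proved in the Appendix. Define $\Delta(N,q)=\max_{0\le k\le q}2^k\binom Nk$. Then $\Delta(N,0)=1$, and for $q\ge1$,
\begin{equation}\label{Delta}
\Delta(N,q)\le\min\Big\{3^N,\ \Big(\frac{2e(N+q)}q\Big)^q\Big\}.
\end{equation}
The second bound follows from $\binom Nk\le\binom{N+q}q$ for $k\le q$.

\begin{prop}\label{prop:degree}
The value of a program over $F$ with $N$ variables and at most $q$ quadratic constraints has degree at most $\Delta(N,q)$ over $F$. This also holds with integer variables.
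\end{prop}

\begin{prop}\label{prop:galois}
Let $B\ge3$ and $D=2^B-1$. There are distinct rational $c_j\in(0,1)$ and a rational $b>B$ such that the minimal polynomial of the value of \eqref{ex} has degree $D$ and Galois group $\Sym_D$.
\end{prop}

\textbf{Proof of Theorem \ref{thm:lower}:}
The first assertion is Proposition \ref{prop:galois}, since $b>B$ makes $y=\1$ strictly feasible. Let $E$ be the splitting field of the minimal polynomial of the value $v$. Given a scheme, put $F_j=\Q(v_1,\dots,v_j)$ and $G_j=\Gal(EF_j/F_j)\subseteq\Sym_D$.

Suppose that every program in the scheme has $\Delta(N,q)<D$. We show by induction that $G_j\supseteq\Alt_D$, which holds for $j=0$. By Proposition \ref{prop:degree}, $F_{j+1}$ lies in a Galois extension $F'$ of $F_j$ whose group $G'$ is either solvable or a subgroup of $\Sym_{D-1}$. The group $\Gal(EF'/F')$ is normal in $G_j$, and the quotient is also a quotient of $G'$. Since $D\ge7$, a normal subgroup of $G_j$ is trivial or contains $\Alt_D$. If it were trivial, $G'$ would have a nonsolvable quotient of order at least $D!/2>(D-1)!$, which is impossible. Thus $G_{j+1}\supseteq\Gal(EF'/F')\supseteq\Alt_D$.

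Every $G_j$ is then transitive, so $v$ lies in no $F_j$. Hence a scheme that computes $v$ contains a program with $\Delta(N,q)\ge D$, and this program has a quadratic constraint. We have $D\ge3^{T/4}\ge2^{T/3}$, by checking $T=6,7$ and increasing $T$ by two. By \eqref{Delta}, $N\ge T/4$. If $q\le T$, then $N+q\le5N$, and so $(10eN/q)^q\ge2^{T/3}$. This gives \eqref{lb}. \eop

\textbf{Proof of Theorem \ref{thm:upper}:}
Consider the program of Section \ref{sec:blocks}. At a feasible point, the selected conjunction of each block holds, so its boundary pair lies in $\mathcal R_j$. Concatenating the corresponding decision rules gives a Markovian policy with these boundary vectors. That policy is feasible and has the same objective value.

Conversely, a feasible policy gives a feasible point. Select a true conjunction in each block and take $\epsilon>0$ small. The other conjunctions impose no restriction, by the choice of $\Omega_0$. The two values therefore agree, and the program attains its minimum.

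For $12\delta+4\le q\le T$, take $J=\lfloor(q-2)/(6\delta)\rfloor$. Then $6\delta J+2\le q$ and $q/(12\delta)\le J\le q$. Thus $L=O(T/q)$, and the size is $q\,2^{O(T/q)}$. \eop

\textbf{Proof of Theorem \ref{thm:many}(a):}
At a feasible point of the program of Section \ref{sec:slots}, equation \eqref{bil} holds for every action that is not free. By \eqref{sums} it then holds for the free action as well. So $\{d_t\}$ is a feasible policy with the same objective value.

For the converse we apply, one epoch at a time, the vertex argument that bounds randomization in standard CMDPs \cite{Ross}. Take an optimal policy and fix all its rules except $d_t$. Each $w_i^\pi$ is affine in $d_t$. Optimizing over $d_t\ge0$ is therefore an LP with $m$ equalities and $K$ further inequalities. It has an optimal vertex with at most $m+K$ positive entries. Making this replacement for $t=0,\dots,T-1$ in turn gives an optimal policy with that property at every epoch.

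For each $(t,x)$, declare one action of positive probability free. At most $K$ other entries of $d_t$ are positive. Give them distinct modes in $\{1,\dots,K\}$, give the zero entries mode $0$, and set any unused $\theta_{t,k},y_{t,k},y'_{t,k}$ to zero. This is a feasible point with the optimal value of \eqref{P}. \eop

\textbf{Proof of Theorem \ref{thm:many}(b):}
Let $h\ge4$ be the largest power of two with $4h\le\kappa$. Put $L=2h-1$, $G=K-L$ and $B=\lfloor(T-1)/L\rfloor$. Index the rows and columns of a matrix $H$ by the $L$ nonzero binary vectors of length $\log_2(2h)$, and let $H_{kl}\in\{0,1\}$ be their inner product modulo two. This is the binary form of Sylvester's Hadamard matrix. It is symmetric, with $H\1=h\1$ and $H^2=\frac h2(I+\1\1^\top)$. Hence
\[
|\det H|=2(h/2)^h,\qquad H^{-1}=(2H-\1\1^\top)/h.
\]
Let $p_{gjk}$, for $g\le G$, $j\le B$ and $k<L$, be the first $GB(L-1)$ primes, and let $\rho$ be their product. Set $p_{gjL}=1/\prod_{k<L}p_{gjk}$.

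\emph{The instance.} The states are $1,\dots,G$, \emph{in} and \emph{out}, so $m=G+2\le K$. Let $s=\textit{in}$, $\mathcal A=\{0,1\}$ and $Q\equiv1/m$. Epochs after $BL$ have cost $0$ and factor $1$. For $t=(j-1)L+l$ with $1\le l\le L$, write $y_{gjl}=\rho\,d_t(1|g)$. The objective is additive, with cost $m\rho a$ for action $a$ in states $1,\dots,G$ at epochs $1,\dots,BL$. It equals $\sum y_{gjl}$.

The constraints are multiplicative. We specify each factor as $m$ times a weight, and unlisted weights are zero. The expected product is then the sum, over state paths, of the products of the action-averaged weights.

For each $g\le G$, give weight $1$ to $\textit{in}\to g$ at epoch $0$, and weight $\rho a$ to $g\to g$ at epochs $1,\dots,BL$. Using $\alpha=-1$, impose
\begin{equation}\label{cg}
\prod_{j,l}y_{gjl}\ge1.
\end{equation}
For each $k\le L$, give weight $1$ to $\textit{out}\to\textit{out}$, and to $\textit{in}\to\textit{in}$ at epochs before $BL$. Give weight $1/p_{gjk}$ to $\textit{in}\to g$ at epoch $(j-1)L$. At epoch $(j-1)L+l$, give weight $(\rho a)^{H_{kl}}$, with $0^0=1$, to $g\to g$ if $l<L$ and to $g\to\textit{out}$ if $l=L$. There is one contributing path for each pair $(g,j)$. Impose
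\begin{equation}\label{ck}
\sum_{g,j}\frac1{p_{gjk}}\prod_ly_{gjl}^{H_{kl}}\le GB.
\end{equation}

\emph{The value.} The $GBL$ summands in the constraints \eqref{ck} have mean at most one. Their product is $(\prod y_{gjl})^h$, which is at least one by \eqref{cg}. By the AM--GM inequality, all of them equal one. Therefore
\[
(\log y_{gjl})_l=H^{-1}(\log p_{gjk})_k\quad\text{for all }g,j.
\]
This point satisfies \eqref{cg} and \eqref{ck}. It lies in $[0,\rho]^{GBL}$ because the entries of $H^{-1}$ are $\pm1/h$. So the value $v$ is a sum of positive real radicals $y_{gjl}$.

\emph{The degree.} An embedding into $\C$ multiplies each $y_{gjl}$ by a root of unity. If it fixes $v$, it fixes every $y_{gjl}$, by the triangle inequality. Thus $\Q(v)$ contains all the $y_{gjl}$. By the theorem of Besicovitch and Mordell \cite{Mordell}, a field generated by finitely many positive real radicals of rationals has degree equal to the order of the group they generate modulo $\Q_{>0}$.

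Fix $(g,j)$ and $\zeta\in\Z^L$. In $\prod_ly_{gjl}^{\zeta_l}$, the prime $p_{gjk}$ has exponent $(H^{-1}\zeta)_k-(H^{-1}\zeta)_L$. The product is rational exactly when $H^{-1}\zeta\in\Z^L+\R\1$, that is, when $\zeta\in H\Z^L+\Z\1$. Since $\1$ has order $h$ modulo $H\Z^L$, this lattice has index $|\det H|/h=(h/2)^{h-1}$. Different pairs $(g,j)$ use different primes, so $v$ has degree $(h/2)^{GB(h-1)}$.

Finally, $G\ge K/2$, $BL\ge T/2$ and $h-1\ge3L/7$. Also $\log_2(h/2)\ge\max\{1,\log_2\kappa-4\}\ge\frac15\log_2\kappa$. The degree is thus at least $\kappa^{3KT/140}\ge\kappa^{KT/50}$. Proposition \ref{prop:degree} and \eqref{Delta} bound it above by $(6S)^q$. \eop

\section*{Conclusions}

For fixed $m,n\ge2$ and $K\ge1$, the linear size of the BLP in \cite{UBKH} cannot be improved by more than a constant factor. Its bilinear constraints can be traded for size at the rate $q\,2^{\Theta(T/q)}$, and no exact scheme achieves a better rate. Their dependence on $m$ and $n$ can be removed, and their dependence on $K$ can be made linear.

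These statements concern exact values over Markovian policies. They give no lower bound for approximation, and we make no claim about the numerical behaviour of the smaller programs. For fixed $K\ge1$ and a growing state space, the number of quadratic constraints needed at polynomial size remains between $\Omega(T/\log T)$ and $O(T)$.

\section{Appendix}

\textbf{Proof of Proposition \ref{prop:degree}:}

\emph{Step 1: an eliminant.} Let $\omega$ be the coefficient vector of polynomials $g_0,\dots,g_k$ of degree at most two on $\C^\nu$. Call $y$ a \emph{Fritz John point} if $g_1(y)=\dots=g_k(y)=0$ and $\nabla g_0(y),\dots,\nabla g_k(y)$ are linearly dependent. We claim that there is a nonzero $R\in\Q[\omega,V]$, of degree at most $2^k\binom\nu k$ in $V$, such that $R(\omega,g_0(y))=0$ at every Fritz John point.

Let $\mathcal I$ be the set of $(\omega,y,\lambda)$ satisfying
\[
g_i(y)=0\ \ (1\le i\le k),\qquad\nabla g_0(y)+\sum_{i\ge1}\lambda_i\nabla g_i(y)=0.
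\]
These equations can be solved for the constant terms of $g_1,\dots,g_k$ and the linear terms of $g_0$. So $\mathcal I$ is isomorphic over $\Q$ to an affine space with the dimension of $\omega$. If its projection to $\omega$ is not dominant, let $R_1(\omega)\ne0$ vanish on the image.

Otherwise, the degree of $\Q(\mathcal I)$ over $\Q(\omega)$ is the number of points in a generic fibre. In $(y,\lambda)$ we have $k$ equations of bidegree $(2,0)$ and $\nu$ of bidegree $(1,1)$. The multihomogeneous B\'ezout theorem \cite{MS} bounds their isolated solutions by the coefficient of $a_1^\nu a_2^k$ in $(2a_1)^k(a_1+a_2)^\nu$, which is $2^k\binom\nu k$. In this case let $R_1(\omega,V)$ be the minimal polynomial of $g_0(y)$, with denominators cleared. Then $R_1(\omega,g_0(y))$ vanishes on all of $\mathcal I$.

The remaining Fritz John points satisfy $\sum_{i\ge1}\lambda_i\nabla g_i(y)=0$ with some $\lambda_j=1$. Solve for the constant terms as before, and for the linear terms of $g_j$. For each $j$, these triples form an affine space of dimension $\dim\omega-1$. Hence some rational $R_2(\omega)\ne0$ vanishes on their projections. Take $R=R_1R_2$.

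\emph{Step 2: deformation.} Let $y^*$ solve the program, with value $v$. Fix any integer variables at their values in $y^*$, and add a rational box containing $y^*$. The linear constraints now define a polytope $\mathcal P$ over $F$. Let $g_0$ be the objective. Write the quadratic constraints as $g_i\le0$, using a pair of opposite inequalities for each equality.

Choose rational quadratics $h_0,h_1,\dots$ that are positive on $\mathcal P$, one for each $g_i$. For $\epsilon>0$, minimize $g_0-\epsilon h_0$ over $\mathcal P$ subject to $g_i-\epsilon h_i\le0$. The point $y^*$ is feasible. Every limit of minimizers as $\epsilon\downarrow0$ is feasible for the original program. So the values $v_\epsilon$ tend to $v$. The two members of a pair cannot both be active, and hence at most $q$ quadratic constraints are active at any point.

Along some sequence $\epsilon\downarrow0$, the minimizers lie in the relative interior of the same face of $\mathcal P$ and have the same $k\le q$ active quadratic constraints. Parametrize the affine hull of this face over $F$ by $\nu\le N$ coordinates. Restrict the objective and the active constraints to it, and write their coefficient vector as $\omega_g-\epsilon\omega_h$. By the first-order necessary condition, each of these minimizers is a Fritz John point. Thus $(\epsilon,v_\epsilon)$ is a zero of
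\[
\tilde R(\epsilon,V)=R(\omega_g-\epsilon\omega_h,V)\in F[\epsilon,V].
\]
The linear map $h\mapsto\omega_h$ is onto, so $\tilde R(1,\cdot)\equiv0$ only for $h$ in a proper algebraic set. There are finitely many faces and active sets, and positivity on $\mathcal P$ is an open condition. We can therefore choose $h$ at the outset so that $\tilde R\ne0$ in every case.

Divide $\tilde R$ by the highest power of $\epsilon$ that divides it, and let $\epsilon\downarrow0$. This leaves a nonzero polynomial over $F$ that vanishes at $v$ and has degree at most $2^k\binom\nu k\le\Delta(N,q)$. \eop

\medskip
\textbf{Proof of Proposition \ref{prop:galois}:}

\emph{Step 1: the optimum.} Replacing $y_{2j-2}$ and $y_{2j-1}$ by their mean $u_j$ preserves the budget and does not decrease the objective. So \eqref{ex} amounts to maximizing $\sum_j\log(u_j^2+c_j)$ over $u\in[1,4]^B$ with $\sum_ju_j\le b$. This function is concave, because $u_j^2>c_j$.

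For $z\in(2,4)$, the equation $u_j+c_j/u_j=z$ has one root $u_j\in(1,4)$, and this root increases strictly with $z$. At the resulting point every partial derivative equals $2/z>0$. The point is therefore optimal for the budget $\beta$, with value $U$, where
\begin{equation}\label{bU}
\beta=\sum_ju_j,\qquad U=z^B\prod_ju_j.
\end{equation}
As $z$ varies, $\beta$ covers an open interval $I_c\subset(B,\infty)$.

\emph{Step 2: a curve.} Put $\eta_j=2u_j-z$. For distinct nonzero $c_j$, consider the complex curve
\[
\eta_j^2=z^2-4c_j,\qquad1\le j\le B.
\]
At most one $\eta_j$ vanishes at any point. If none does, $z$ is a local coordinate. If $\eta_j=0$, then $z\ne0$ and $\eta_j$ is a local coordinate. So the curve is smooth. The polynomials $z^2-4c_j$ are squarefree and pairwise coprime, so no nonempty subproduct is a square in $\C(z)$. Hence the curve is irreducible, of degree $2^B$ over the $z$-line.

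Its smooth compactification $\mathcal Z$ has $2^B$ points over $z=\infty$. They correspond to the sign choices $\eta_j\sim\pm z$, and each has local coordinate $1/z$. A plus sign gives $u_j\sim z$, and a minus sign gives $u_j\sim c_j/z$. At a point with $k\ge1$ plus signs, $\beta$ has a simple pole and $U$ has a pole of order $2k$. At the remaining point, $\beta\sim(\sum_jc_j)/z$ has a simple zero when the $c_j$ are positive. Thus $\beta:\mathcal Z\to\mathbb P^1$ has degree $D=2^B-1$ and is unramified at all points over $z=\infty$.

\emph{Step 3: critical points are simple for generic $c$.} We have $2\beta=Bz+\sum_j\eta_j$. Where $\eta_j=0$, the derivative of $\beta$ in $\eta_j$ is $1/2$, so such a point is not critical. Elsewhere put $\tau_j=z/\eta_j$. Then
\[
2\frac{\mathrm d\beta}{\mathrm dz}=B+\sum_j\tau_j,\qquad2z\frac{\mathrm d^2\beta}{\mathrm dz^2}=\sum_j(\tau_j-\tau_j^3).
\]
A critical point has $\sum_j\tau_j=-B$, and hence $z\ne0$. It is degenerate only if also $\sum_j\tau_j^3=-B$. The second equation does not hold identically on the hyperplane defined by the first, as $\tau=(-B,0,\dots,0)$ shows. So the pairs $(z,\tau)$ satisfying both form a set of dimension at most $B-1$. They determine $c_j=z^2(1-\tau_j^{-2})/4$. Hence all critical points are simple for $c$ outside a proper algebraic subset of $\C^B$.

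\emph{Step 4: critical values are distinct for generic $c$.} A simple critical point moves analytically with $c$. Since $\mathrm d\beta/\mathrm dz=0$ there, its critical value has partial derivatives
\[
\frac{\partial\beta}{\partial c_j}=\frac12\,\frac{\partial\eta_j}{\partial c_j}\Big|_z=-\frac1{\eta_j}.
\]
This gradient determines $\eta$, and then $z=-B/\sum_j\eta_j^{-1}$. Two distinct simple critical points thus give different gradients. Locally, their critical values agree only on a hypersurface in $c$. The constructible set of triples consisting of $c$ and two distinct simple critical points with equal values therefore has dimension at most $B-1$. Its projection lies in a proper algebraic subset of $\C^B$.

\emph{Step 5: the Galois group.} Choose a rational $c\in(0,1)^B$ with distinct entries, outside the exceptional sets of Steps 3 and 4. The monodromy of $\beta$ around each branch point is a transposition. These transpositions generate the monodromy group, which is transitive because $\mathcal Z$ is connected. A transitive group generated by transpositions is symmetric. This is the classical argument for Morse functions \cite[Sec.~4.4]{Serre}. So the Galois closure of $\C(\mathcal Z)$ over $\C(\beta)$ has group $\Sym_D$.

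Since $\Sym_{D-1}$ is maximal in $\Sym_D$, no field lies strictly between $\C(\beta)$ and $\C(\mathcal Z)$. The function $U$ is not in $\C(\beta)$, because it has poles of different orders at two simple poles of $\beta$. Hence $U$ generates $\C(\mathcal Z)$ over $\C(\beta)$. The curve and both functions are defined over $\Q$. The minimal polynomial $W(\beta,\cdot)$ of $U$ therefore has coefficients in $\Q(\beta)$. It has degree $D$, and its Galois group over $\Q(\beta)$ contains, and so equals, $\Sym_D$.

By Hilbert's irreducibility theorem \cite[Ch.~3]{Serre}, the rational $b$ for which $W(b,\cdot)$ is defined and has the same Galois group are dense in $\R$. Choose such a $b$ in $I_c$. By \eqref{bU}, the value of \eqref{ex} is a root of $W(b,\cdot)$. \eop

\begin{prop}\label{prop:explicit}
For $T\ge6$ and $B=\lfloor T/2\rfloor$, there is an explicit rational instance with two states, two actions, one constraint and polynomial bit length, whose value has degree $2^B$. Every rational program with this value obeys the bounds on $N$ and $q$ in Theorem \ref{thm:lower}.
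\end{prop}
\textbf{Proof:} Let $p_1,\dots,p_B$ be the first $B$ primes. Use the chain of Section \ref{sec:ex}, with $\rho=p_B$ in \eqref{xi}. The constraint is $\E^\pi_s[\prod_t\xi_t]=\prod_ty_t\ge\prod_jp_j$. Minimize the expected product of the factors
\begin{align*}
f_{2j-2,0}&=\xi_{2j-2}+1+(p_j-1)(1-X_{2j-1}),\\
f_{2j-1,0}&=\xi_{2j-1}+1.
\end{align*}
Write $y=y_{2j-2}$ and $y'=y_{2j-1}$. The $j$th pair of factors has expected product
\[
(yy'+p_j)+(y+y')\ge2(\sqrt{p_j}+1)\sqrt{yy'},
\]
with equality at $y=y'=\sqrt{p_j}$. The value is therefore $\prod_j2(p_j+\sqrt{p_j})$. Any nontrivial change of the signs of the square roots decreases this product. So no nontrivial automorphism of $\Q(\sqrt{p_1},\dots,\sqrt{p_B})$ fixes it, and its degree is $2^B$. Proposition \ref{prop:degree} gives $\Delta(N,q)\ge2^B>D$, and the bounds follow as in the proof of Theorem \ref{thm:lower}. \eop

\end{document}
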